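\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tl}{\mathcal{T}_\ell}
\newcommand{\Tr}{\mathcal{T}_r}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Uniform contraction factors without scalability:\\ Schwarz methods with oblique boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a chain of $N$ fixed-sized subdomains, a contraction factor that stays away from one is commonly taken to imply a bounded number of Schwarz iterations. We show that this fails for the Laplace equation on a chain of rectangles, once the Neumann conditions at the top and the bottom are tilted by constant angles with nonzero sum. For the parallel Schwarz method, and for the optimized method with a sufficiently large Robin parameter, the spectral radius is then bounded away from one. Yet $N/s+O(\sqrt N)$ iterations are needed to reach any fixed tolerance in the maximum norm. For the parallel method, the speed $s$ is read off a trapezoid conformally equivalent to the overlap. For sufficiently small Robin parameters, the optimized method amplifies some errors exponentially in $N$. With a large overlap, this can happen while the spectral radius is at most $1/2$.
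\end{abstract}

\section{Introduction}

We study the one-level parallel Schwarz method (PSM) and optimized Schwarz method (OSM) for
\begin{equation}\label{eq:P}
-\Delta u=f \ \text{ in } \Omega=(a_1,b_N)\times(0,1),\qquad u(a_1,y)=u(b_N,y)=0,
\end{equation}
with the oblique external conditions
\begin{equation}\label{eq:B}
\partial_yu+\tan\theta_b\,\partial_xu=0 \ \text{ at } y=0,\qquad
-\partial_yu+\tan\theta_t\,\partial_xu=0 \ \text{ at } y=1 .
\end{equation}
The angles $\theta_b,\theta_t\in(-\frac\pi2,\frac\pi2)$ are constant, and $\theta_b=\theta_t=0$ is the Neumann case. Such conditions occur in the Hall effect and for reflected Brownian motion \cite{TW}. We set
\[
\kappa:=\theta_b+\theta_t,\qquad \beta:=\tan\theta_b+\tan\theta_t .
\]
These two numbers have the same sign. Reflecting in $x$ if necessary, we assume $\kappa\ge0$. The subdomains are $\Omega_j=(a_j,b_j)\times(0,1)$, $j=1,\dots,N$, with $a_j=(j-1)L$, $b_j=jL+2\delta$ and $0<\delta<L/2$.

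That one-level methods can scale on growing chains was observed in \cite{CMS} and proved for external Dirichlet conditions in \cite{CG,CCGV}. Ciaramella and Mechelli \cite{CM} classified all pairs of Dirichlet, Robin and Neumann conditions at the top and the bottom, and found that only the Neumann pair is not scalable. Their definition of weak scalability has two parts: the contraction factor, that is, the spectral radius of the iteration, does not deteriorate with $N$, and as a consequence the iteration count is bounded. Spectral radii also serve to assess scalability in \cite{BDKP,GZ,BV}. In one dimension the maximum norm of the error can stagnate for about $N/2$ iterations \cite{CHS}, but there the spectral radius tends to one as well.

We ask what happens to the exceptional Neumann pair when it is tilted. The answer is that the two parts of the definition separate. For every $\kappa>0$, however small, we prove the following.
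\begin{itemize}
\item The contraction factors of the PSM, and of the OSM with Robin parameter $p$ above an $N$-independent threshold $p_0$, are bounded away from one (Theorem~\ref{thm:rho}).
\item The same methods need $N/s(p)+O(\sqrt N)$ iterations for any fixed tolerance (Theorem~\ref{thm:count}). The speed $s(p)$ is determined by one problem on the overlap and does not depend on $L$. For the PSM it has a geometric formula (Theorem~\ref{thm:speed}).
\item If $p$ is small enough, the OSM amplifies some errors by a factor exponential in $N$, whereas the PSM never increases the maximum norm of the error (Theorem~\ref{thm:growth}).
\end{itemize}
This does not contradict the classification in \cite{CM}, where all external conditions are self-adjoint.

We know of no earlier scalability analysis for \eqref{eq:B}, and the Fourier analysis of \cite{CM} does not apply to it. Several ingredients are classical. A drift is known to make eigenvalues misleading, for instance for Toeplitz matrices and convection-diffusion operators \cite{TE}, and abrupt convergence of Markov chains is the cutoff phenomenon \cite{Dia}. The stochastic interpretation of the classical Schwarz method is due to Lions \cite{Lions}. Oblique problems are solved by conformal maps onto polygons in \cite{Wick,TW}. Tran \cite{Tran} showed that overlapping Robin iterations can diverge for some elliptic equations, and that large parameters restore convergence. The main new tool here is a flux identity on the overlap (Lemma~\ref{lem:symbol}), which gives the speed exactly without separation of variables.

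The errors $e_j^n$ are harmonic in $\Omega_j$, satisfy \eqref{eq:B}, and are coupled by
\begin{equation}\label{eq:S}
\Tl e_j^{n}=\Tl e_{j-1}^{n-1}\ \text{ at } x=a_j,\qquad
\Tr e_j^{n}=\Tr e_{j+1}^{n-1}\ \text{ at } x=b_j,
\end{equation}
except that $e_1^n=0$ at $a_1$ and $e_N^n=0$ at $b_N$. Here
\[
\Tl u:=u-p^{-1}\partial_xu,\qquad \Tr u:=u+p^{-1}\partial_xu,\qquad p\in(0,\infty],
\]
so that $p=\infty$ is the PSM and $p<\infty$ is the OSM. Let $T_N$ map the transmission data of $e^{n-1}$ to those of $e^n$. It acts on continuous functions on the interfaces, with the maximum norm. The contraction factor and the iteration count are
\[
\rho_N:=\lim_{n\to\infty}\|T_N^n\|^{1/n},\qquad n_\varepsilon(N):=\min\{n:\|T_N^n\|\le\varepsilon\}.
\]
Constants $c,C>0$ never depend on $N$ or $n$.

Section~\ref{sec:harm} treats the subdomain problems and the speed. Convergence is analyzed in Section~\ref{sec:conv}, and Section~\ref{sec:ex} evaluates the bounds in an example.

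\section{Harmonic functions for oblique external conditions}\label{sec:harm}

We call the lines $y=0$ and $y=1$ the walls. A \emph{solution on $(a,b)$} is a function in $C^1((a,b)\times[0,1])$ that is harmonic in the interior and satisfies \eqref{eq:B}. A nonconstant solution attains neither its maximum nor its minimum in $(a,b)\times[0,1]$. Indeed, at an extremum on a wall $\partial_xu=0$, hence $\partial_yu=0$, which Hopf's lemma excludes.

The function $q=\partial_xu-i\partial_yu$ is holomorphic in $z=x+iy$. Condition \eqref{eq:B} says that $e^{-i\theta_b}q$ is real at the bottom and $e^{i\theta_t}q$ is real at the top. Thus $q$ extends across the walls by reflection, and $\partial_xu$ is again a solution.

\begin{lemma}[Estimates up to the walls]\label{lem:local}
Let $K\subset(a,b)\times[0,1]$ be compact and let $z_0$ be an interior point of the rectangle. There is $C$ such that all solutions $u\ge0$ on $(a,b)$ satisfy
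\[
C^{-1}u(z_0)\le u,\qquad u+|\nabla u|+|\nabla^2u|\le Cu(z_0)\qquad\text{on } K .
\]
Every bounded sequence of solutions has a subsequence that converges to a solution, locally uniformly in $(a,b)\times[0,1]$ and with all derivatives.
\end{lemma}

\begin{proof}
Let $D$ be a small disc whose diameter $[x_1,x_2]\subset(a,b)$ lies on the bottom wall. The classical Harnack inequality gives $u\le Cu(z_0)/y$, and hence $|q|\le Cu(z_0)/y^2$, on the upper half of $\overline D$. By reflection, the bound on $q$ holds on the lower half too. On $\partial D$ we have $|z-x_1||z-x_2|=(x_2-x_1)|y|$. Therefore $(z-x_1)^2(z-x_2)^2q$ is bounded by $Cu(z_0)$ on $\partial D$, and so in $D$. The top wall is treated alike, and we get $|q|\le Cu(z_0)$ in a complex neighborhood of $K$.

The upper bounds follow by integration and Cauchy's estimates. Compactness follows from Montel's theorem, after adding a constant. If the lower bound failed, a limit of solutions would be nonnegative, equal to $1$ at $z_0$ and zero somewhere in $K$. This is impossible.
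\end{proof}

\begin{theorem}[Subdomain problems]\label{thm:wp}
On each vertical side of $[a,b]\times[0,1]$, prescribe continuous data $g$, either for $u$ or for the transmission operator of that side. There is exactly one solution that is continuous on the closed rectangle, has $\partial_xu$ continuous up to each Robin side, and takes these data. It satisfies $\min g\le u\le\max g$.
\end{theorem}

\begin{proof}
The maximum of $u$ is attained on a vertical side. If this is a Robin side, the outward $x$-derivative is nonnegative at that point, so $u\le g$ there. The same argument for $-u$ completes the bounds and gives uniqueness.

\emph{Dirichlet data.} Let $\omega$ be holomorphic in the rectangle, with $\Im\omega$ bounded and equal to $\theta_b$ at the bottom, $-\theta_t$ at the top and $0$ on the vertical sides. By reflection, $\omega$ extends across the open sides. Near a corner $z_c$ it differs from $\alpha\log(z-z_c)$ by a holomorphic function, where $\alpha$ is real and $|\alpha|=2|\theta|/\pi<1$ for the angle $\theta$ of the adjacent wall. Hence
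\begin{equation}\label{eq:F}
F:=\int e^{\omega}\,dz
\end{equation}
is continuous on the closed rectangle. Its real part is a solution and is constant on each vertical side. The two constants differ, because $\Re F'>0$.

Suppose that $g'\in C_c^\infty(0,1)$ on both sides. Let $Q$ be holomorphic with $\Im Q=-g'e^{-\omega}$ on the vertical sides and $\Im Q=0$ on the walls. These data are real, smooth and zero near the corners, so $Q$ is smooth on the closed rectangle. Then $\Re\int Qe^\omega dz$ is a continuous solution whose $y$-derivative on the vertical sides is $g'$. Adding a combination of $1$ and $\Re F$ gives the data $g$. General continuous data follow by uniform approximation and Lemma~\ref{lem:local}.

\emph{Robin data.} For small $t>0$, replace a Robin condition at $a$ by
\[
u(a,y)=\frac{pt\,g(y)+u(a+t,y)}{1+pt},
\]
and similarly at $b$. This is a fixed-point equation for the Dirichlet data. The map is a contraction and preserves the ball of radius $\|g\|$, so there is a solution $u_t$ with $|u_t|\le\|g\|$. Along a sequence $t\to0$, the $u_t$ converge to a solution $u$ as in Lemma~\ref{lem:local}.

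Put $v_t(x,y):=u_t(x,y)-(u_t(x+t,y)-u_t(x,y))/(pt)$. These solutions equal $g$ at $x=a$ and converge uniformly at $x=(a+b)/2$. By the maximum principle they converge uniformly in between. Thus $\Tl u$ extends continuously to $x=a$ with value $g$. Integrating this first-order equation in $x$ shows that $u$ and $\partial_xu$ extend continuously too. The side $b$ is analogous, and on a Dirichlet side one takes $v_t=u_t$.
\end{proof}

Hence $T_N$ is well defined for every $p$. If $g^n$ denotes the transmission data of $e^n$, then $c\|g^{n+1}\|\le\max_j\|e_j^n\|_\infty\le\|g^n\|$. So the norms $\|T_N^n\|$ measure the error itself.

For $\kappa>0$, an important positive solution is
\[
H(x,y):=e^{-\kappa x}\varphi(y),\qquad \varphi(y):=\cos(\kappa y-\theta_b).
\]
We define $m\in(0,1]$ and $\eta\ge0$ by $m=e^{-2\kappa\eta}=\min\varphi/\max\varphi$, with extrema over $[0,1]$. If $u$ is a solution on $(0,b)$ as in Theorem~\ref{thm:wp}, with $|\Tl u|\le1$ at $x=0$ and $|\Tr u|\le A$ at $x=b$, then
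\begin{equation}\label{eq:barrier}
|u(x,y)|\le A+\frac1m\Bigl(e^{-\kappa b}+\frac{e^{-\kappa x}}{1+\kappa/p}\Bigr).
\end{equation}
Indeed, the solution $A+e^{-\kappa b}/m+H/((1+\kappa/p)\min\varphi)$ has left data at least $1$ and right data at least $A$. Since it is positive, \eqref{eq:barrier} remains true if one side carries a homogeneous Dirichlet condition instead.

For a solution $u$ we define the \emph{flux}
\[
I(u):=\int_0^1\partial_xu(x,y)\,dy+\tan\theta_b\,u(x,0)+\tan\theta_t\,u(x,1).
\]
By $\partial_{xx}u=-\partial_{yy}u$ and \eqref{eq:B}, it does not depend on $x$. Equivalently, $I(\partial_xu)=0$. In particular $I(H)=0$, while $I(1)=\beta$. Let $w_p$ be the solution on the overlap $(0,2\delta)$ with $\Tl w_p=-1$ at $x=0$ and $\Tr w_p=1$ at $x=2\delta$. We set
\begin{equation}\label{eq:s}
J_p:=I(w_p),\qquad s(p):=\beta/J_p\quad\text{if } J_p\ne0 .
\end{equation}
Section~\ref{sec:conv} will identify $s(p)$ as a speed, measured in subdomains per iteration.

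Consider the map \eqref{eq:F} on the overlap $(0,2\delta)\times(0,1)$. It is injective, since $\Re F'>0$ on a convex set. Its image is a trapezoid with two vertical sides, a bottom of slope $\tan\theta_b$ and a top of slope $-\tan\theta_t$. We scale and translate $F$ so that $\Re F$ is $0$ on the left side and $1$ on the right side. Let $h_\ell,h_r>0$ be the lengths of the two vertical sides of the trapezoid. Then $h_\ell-h_r=\beta$.

\begin{theorem}[The speed]\label{thm:speed}
Let $\kappa>0$.
\begin{itemize}
\item[(a)] The speed of the PSM is
\begin{equation}\label{eq:trap}
s(\infty)=\frac{h_\ell-h_r}{h_\ell+h_r}\in(0,1).
\end{equation}
It satisfies $\tanh(\kappa(\delta-\eta))\le s(\infty)\le\tanh(\kappa(\delta+\eta))$. If $\theta_b,\theta_t\ge0$, then also
\begin{equation}\label{eq:sb}
\frac1{\beta\delta}\le\frac1{s(\infty)}\le\frac1{\beta\delta}+1 .
\end{equation}
\item[(b)] We have $J_p\le J_\infty$ for all $p$, and $\lim_{p\to0}s(p)=1/s(\infty)>1$.
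\item[(c)] If $p\le\kappa m/4$ and $e^{-2\kappa\delta}\le m/4$, then $0<J_p<\beta$, and so $s(p)>1$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\int_0^1\partial_x\Re F\,dy=\Im F(x+i)-\Im F(x)$. Letting $x\to0$ gives $I(\Re F)=h_\ell$, and therefore $I(1-\Re F)=-h_r$. We claim that every solution $u$ that is continuous on the closed overlap satisfies
\begin{equation}\label{eq:flux}
h_\ell\min_{x=2\delta}u-h_r\max_{x=0}u\ \le\ I(u)\ \le\ h_\ell\max_{x=2\delta}u-h_r\min_{x=0}u .
\end{equation}
If $u\ge0$ vanishes at $x=0$, integration over $(0,x)$ gives $xI(u)=\int_0^1u(x,y)\,dy+o(x)$, so $I(u)\ge0$. Likewise, $I(u)\ge0$ if $u\le0$ vanishes at $x=2\delta$. By superposition, $I(u)\ge0$ whenever $u\le0$ on the left side and $u\ge0$ on the right side. Subtracting suitable multiples of $\Re F$ and $1-\Re F$ from $\pm u$ proves \eqref{eq:flux}.

(a) Since $w_\infty=2\Re F-1$, we get $J_\infty=h_\ell+h_r$, which is \eqref{eq:trap}. Applying \eqref{eq:flux} to $H$ gives
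\begin{equation}\label{eq:ratio}
m\,e^{-2\kappa\delta}\le h_r/h_\ell\le e^{-2\kappa\delta}/m,
\end{equation}
and these are the two bounds by $\tanh$. The area of the trapezoid is
\[
\tfrac12(h_\ell+h_r)=\iint|F'|^2\ge\iint(\partial_x\Re F)^2\ge\frac1{2\delta},
\]
which is the lower bound in \eqref{eq:sb}. If $\theta_b,\theta_t\ge0$, truncate $\Im F$ to the interval of values that it takes on the right side. The truncated function has Dirichlet integral $h_r$ by conformal invariance, and it increases by $h_r$ from the bottom wall to the top wall. Hence $h_r\ge2\delta h_r^2$. As $1/s(\infty)=1+2h_r/\beta$, the upper bound follows.

(b) Since $|w_p|\le1$, \eqref{eq:flux} gives $J_p\le J_\infty$. Let $p<\infty$. The solution $\Tr w_p$ has flux $J_p$. It equals $1$ on the right side and $1+2w_p$ on the left side. By \eqref{eq:flux},
\begin{equation}\label{eq:J}
\beta-2h_r\max_{x=0}w_p\le J_p\le\beta-2h_r\min_{x=0}w_p .
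\end{equation}
The solution $\partial_xw_p$ lies in $[0,2p]$ on both sides, and hence everywhere. On the line $x=\delta$, Lemma~\ref{lem:local} gives $\partial_{yy}w_p=-\partial_{xx}w_p=O(p)$, and \eqref{eq:B} gives $\partial_yw_p(\delta,0)=O(p)$. Thus $w_p=c_p+O(p)$ uniformly, with a constant $c_p$. Now \eqref{eq:flux} and \eqref{eq:J} read
\[
J_p=\beta c_p+O(p),\qquad J_p=\beta-2h_rc_p+O(p).
\]
So $c_p\to\beta/(\beta+2h_r)=s(\infty)$ and $J_p\to\beta s(\infty)$.

(c) Apply \eqref{eq:barrier} to $(1-w_p)/2$, with $A=0$ and $b=2\delta$. At $x=0$ the bound is smaller than $1/2$, so $w_p>0$ there, and \eqref{eq:J} gives $J_p<\beta$. Moreover, $J_p\ge\beta-2h_r=h_\ell-3h_r$, which is positive by \eqref{eq:ratio}.
\end{proof}

\section{Convergence and scalability}\label{sec:conv}

Let $E:=\{-1,1\}\times[0,1]$. We write its points as $\xi=(\sigma,y)$, where $\sigma=-1$ is the left side of a subdomain and $\sigma=1$ the right side. For $g\in C(E)$, let $Ug$ be the solution on $(0,L+2\delta)$ with transmission data $g$, and set
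\[
Pg(-1,y):=(\Tl Ug)(L,y),\qquad Pg(1,y):=(\Tr Ug)(2\delta,y).
\]
Then $P1=1$, and $P$ is compact by Lemma~\ref{lem:local}. On the infinite chain, \eqref{eq:S} acts on sequences $G=(G_j)_{j\in\mathbb Z}$ in $C(E)$ by
\begin{equation}\label{eq:T}
(TG)_j(\sigma,y)=(PG_{j+\sigma})(\sigma,y).
\end{equation}
The operator $T_N$ obeys the same formula whenever $2\le j+\sigma\le N-1$.

By Lemma~\ref{lem:local}, there is a finite $p_0=p_0(L,\delta,\theta_b,\theta_t)$ such that every solution $u\ge0$ on $(0,L+2\delta)$ satisfies
\begin{equation}\label{eq:p0}
|\partial_xu|\le\tfrac12\,p_0\,u\qquad\text{at } x=2\delta \text{ and at } x=L .
\end{equation}
Taking $u=H$ shows that $p_0\ge2\kappa$. For $p\in[p_0,\infty]$, nonnegative solutions pass nonnegative data to their neighbors. Thus $P$, $T$ and $T_N$ are positive operators, and $\|P\|=1$.

\begin{lemma}[Exponential modes]\label{lem:symbol}
Assume that $J_p\ne0$ or that $p\ge p_0$. For real $\gamma$ near $0$ there are $r(\gamma)\in\mathbb R$ and $g_\gamma\in C(E)$, analytic in $\gamma$, with $r(0)=1$ and $g_0=1$, such that $G_j^\gamma:=e^{\gamma j}g_\gamma$ satisfies $TG^\gamma=r(\gamma)G^\gamma$. With $\chi:=\partial_\gamma g_\gamma|_{\gamma=0}$, we have
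\begin{equation}\label{eq:chi}
P\chi-\chi=r'(0)-\sigma,\qquad r'(0)\,J_p=\beta .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $Pg-g=A-B\sigma$ with constants $A$ and $B$, and let $u=Ug$. The difference $D(x,y):=u(x+L,y)-u(x,y)$ is a solution on the overlap, with left data $A+B$ and right data $B-A$. By uniqueness, $D=B-Aw_p$. Since the flux of $u$ does not depend on $x$, we have $I(D)=0$. Therefore
\begin{equation}\label{eq:key}
Pg-g=A-B\sigma\quad\Longrightarrow\quad AJ_p=B\beta .
\end{equation}

If $Pg=g$, then $D=0$. The maximum of $u$ is then attained also at $x=L$ or $x=2\delta$, so $u$ and $g$ are constant. The equation $Pg-g=1$ has no solution. For $J_p\neq0$ this follows from \eqref{eq:key}, and for $p\ge p_0$ from the boundedness of $P^ng=g+n$. Hence $1$ is an isolated, algebraically simple eigenvalue of $P$.

Such an eigenvalue and its eigenvector continue analytically under analytic perturbations \cite[Ch.~VII]{Kato}. This gives $e^{\gamma\sigma}Pg_\gamma=r(\gamma)g_\gamma$, which is $TG^\gamma=r(\gamma)G^\gamma$. Differentiation at $\gamma=0$ yields the first identity in \eqref{eq:chi}, and \eqref{eq:key} yields the second.
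\end{proof}

Let now $p\ge p_0$. Then $P$ is the transition operator of a Markov chain $\xi_n=(\sigma_n,y_n)$ on $E$. With $X_{n+1}:=X_n+\sigma_n$, formula \eqref{eq:T} becomes
\[
(T^nG)_j(\xi)=\mathbb E_{j,\xi}\,G_{X_n}(\xi_n).
\]
By \eqref{eq:p0} and Lemma~\ref{lem:local}, $Pg\ge c\,\mu(g)$ for $g\ge0$, where $\mu(g):=Ug(z_0)$ is a probability measure that charges both sides. This is Doeblin's condition. It implies that $P$ has an invariant probability $\pi\ge c\mu$, and that $\|P^ng-\pi(g)\|\le2(1-c)^n\|g\|$; see \cite[Ch.~16]{MT}.

If $0\le g\le G$ on the finite chain, the subdomain solutions for $G$ dominate those for $g$. This includes $\Omega_1$ and $\Omega_N$, on whose outer sides the former are nonnegative and the latter vanish. By \eqref{eq:p0}, $0\le T_Ng\le TG$. Hence $\|T_N\|\le1$, $\|T_N^n\|=\|T_N^n1\|$, and
\begin{equation}\label{eq:sand}
\mathbb P_{j,\xi}\bigl(2\le X_k\le N-1 \text{ for } 0\le k\le n\bigr)\le(T_N^n1)_j(\xi)\le\mathbb P_{j,\xi}(X_n\le N).
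\end{equation}

\begin{lemma}[Drift of the chain]\label{lem:drift}
Let $\kappa>0$ and $p\in[p_0,\infty]$. Then $J_p>0$, $r'(0)=s(p)$ and $s(\infty)\le s(p)<1$. For every initial state and every $k\ge0$,
\begin{equation}\label{eq:back}
\mathbb P\bigl(\inf_nX_n\le X_0-k\bigr)\le Ce^{-\kappa Lk}.
\end{equation}
\end{lemma}

\begin{proof}
The transmission data of $H$ on $\Omega_j$ have the form $e^{-\kappa Lj}g^H$, with $g^H>0$ because $p\ge2\kappa$. They are a fixed point of $T$. Thus $e^{-\kappa LX_n}g^H(\xi_n)$ is a positive martingale, and Doob's maximal inequality gives \eqref{eq:back}. By \eqref{eq:chi},
\begin{equation}\label{eq:M}
M_n:=X_n+\chi(\xi_n)-r'(0)\,n
\end{equation}
is a martingale with bounded increments. So $X_n/n\to r'(0)$ in probability, and \eqref{eq:back} forces $r'(0)\ge0$. Since $r'(0)J_p=\beta>0$, both factors are positive. Theorem~\ref{thm:speed}(b) gives $s(p)\ge s(\infty)$. Finally, $r'(0)=\pi(\sigma)<1$, because $\pi$ charges the left side.
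\end{proof}

We can now show that, as far as contraction factors are concerned, a tilt with $\kappa>0$ removes the Neumann exception.

\begin{theorem}[Contraction factors of PSM and OSM]\label{thm:rho}\
\begin{itemize}
\item[(a)] Let $p\in[p_0,\infty]$. If $\kappa>0$, then $\sup_N\rho_N<1$. If $\kappa=0$, then $\rho_N\ge1-C/N^2$.
\item[(b)] If $\kappa>0$ and $\eta<\delta$, the PSM satisfies, for all $N$,
\begin{equation}\label{eq:rho}
\rho_N\le\frac{\cosh\bigl(\frac\kappa2(\frac L2-\delta+\eta)\bigr)}{\cosh\bigl(\frac\kappa2(\frac L2+\delta-\eta)\bigr)}<1 .
\end{equation}
\item[(c)] If $\kappa>0$ and $\delta\ge\frac12$, then $\rho_N\le C(1+1/p)e^{-\kappa\delta}$ for all $p$ and $N$, where $C$ depends only on the angles.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\kappa>0$. As $r'(0)>0$, we can fix $\gamma<0$ with $0<r(\gamma)<1$ and $g_\gamma>0$. On a finite chain $1\le A_NG^\gamma$ for some number $A_N$. Hence $T_N^n1\le A_Nr(\gamma)^nG^\gamma$, and $\rho_N\le r(\gamma)$.

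Let $\kappa=0$. Then $(x-y\tan\theta_b)/L$ is a solution, and its data $\chi_0$ satisfy $P\chi_0-\chi_0=-\sigma$. So $X_n+\chi_0(\xi_n)$ is a martingale with bounded increments. Put
\[
G_j(\xi):=\psi(t),\qquad t=\frac{j+\chi_0(\xi)-N/2}{N/4},\qquad \psi(t):=\max(0,1-t^2)^2 .
\]
For large $N$, $G$ vanishes near both ends, so $T_NG=TG$. The function $\psi$ is $C^1$, satisfies $\psi''\ge-4$, and is convex on each of the half-lines $\pm t\ge0.6$. One step changes $t$ by $O(1/N)$. Where $|t|\ge0.7$, Jensen's inequality gives $TG\ge G$. Elsewhere $G\ge1/4$, and Taylor's formula gives $TG\ge G-C/N^2$. Thus $T_NG\ge(1-C/N^2)G$, and the claim follows from positivity.

(b) Write $e^{-\kappa\tilde x}=H/\sqrt{\min\varphi\,\max\varphi}$, so that $|\tilde x-x|\le\eta$. With $c_j=(a_j+b_j)/2$, the function $e^{-\kappa\tilde x/2}\cosh(\frac\kappa2(\tilde x-c_j))$ is a combination of $1$ and $H$, and hence a solution. We have $|\tilde x-c_j|\ge\frac L2+\delta-\eta$ at $a_j$ and $b_j$, and $|\tilde x-c_j|\le\frac L2-\delta+\eta$ at $b_{j-1}$ and $a_{j+1}$. By comparison with this solution, \eqref{eq:rho} bounds the operator norm of $T_N$ for the weighted norm $\max e^{\kappa\tilde x/2}|g|$.

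(c) We use the norm $\max e^{\kappa x/2}|g|$. Translate a subdomain to $(0,b)$, with $b=L+2\delta$, and normalize its data to be at most $1$ on the left and $e^{-\kappa b/2}$ on the right in modulus. By \eqref{eq:barrier},
\[
e^{\kappa x/2}|u|\le\frac2m\bigl(e^{-\kappa x/2}+e^{-\kappa(b-x)/2}\bigr).
\]
This is at most $Ce^{-\kappa\delta}$ within distance $\frac12$ of the lines $x=2\delta$ and $x=L$. Lemma~\ref{lem:local}, on rectangles of length one, gives a bound of the same form for $e^{\kappa x/2}|\partial_xu|$ on these lines.
\end{proof}

The right-hand side of \eqref{eq:rho} is the function $\rho(\lambda,\delta)$ of \cite[Theorem~2]{CM}, evaluated at $(\kappa/2,\delta-\eta)$. However, the upper bounds above come from weights that vary by a factor $e^{cN}$ along the chain. Our main result gives the actual number of iterations. We denote by $\Phi$ the standard normal distribution function.

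\begin{theorem}[Iteration count of PSM and OSM]\label{thm:count}
Let $\kappa>0$, $p\in[p_0,\infty]$ and $s=s(p)$. There is $V>0$ such that, for every $t\in\mathbb R$,
\begin{equation}\label{eq:cut}
\lim_{N\to\infty}\|T_N^{\,n}\|=\Phi(-t)\qquad\text{for}\quad n=\Bigl\lfloor\frac Ns+t\sqrt{\frac{VN}{s^3}}\Bigr\rfloor .
\end{equation}
Consequently, for every fixed $\varepsilon\in(0,1)$,
\[
n_\varepsilon(N)=\frac Ns+\Phi^{-1}(1-\varepsilon)\sqrt{\frac{VN}{s^3}}+o(\sqrt N).
\]
In particular, the PSM needs $\dfrac{h_\ell+h_r}{h_\ell-h_r}\,N+O(\sqrt N)$ iterations.
\end{theorem}

\begin{proof}
The increments of the martingale \eqref{eq:M} are $\chi(\xi_{k+1})-P\chi(\xi_k)$. Their conditional variances are $v(\xi_k)$, with $v:=P(\chi^2)-(P\chi)^2$. Let $V:=\pi(v)$. If $V$ were zero, $M_n$ would be almost surely constant for $\xi_0\sim\pi$, so that $|X_n-X_0-sn|\le2\|\chi\|$ for all $n$. But Doeblin's condition gives positive probability to any number of consecutive steps to the left. Hence $V>0$.

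The geometric convergence of $P^n$ shows that $\frac1n\sum_{k<n}v(\xi_k)\to V$ in probability, uniformly in $\xi_0$. Together with the bounded increments, this verifies the hypotheses of the central limit theorem for martingale arrays \cite[Corollary~3.1]{HH}, for any sequence of initial states. Thus $(X_n-X_0-sn)/\sqrt{Vn}$ tends in law to a standard normal variable, uniformly in $\xi_0$. For $n$ as in \eqref{eq:cut} and any sequence $d_N=o(\sqrt N)$, we obtain
\begin{equation}\label{eq:clt}
\mathbb P(X_n-X_0\le N-d_N)\to\Phi(-t)\qquad\text{uniformly in }\xi_0 .
\end{equation}
Since $X_0\ge1$, the upper bound in \eqref{eq:sand} gives $\limsup\|T_N^n\|\le\Phi(-t)$.

For the lower bound, let $k=\lceil N^{1/4}\rceil$ and $X_0=k+1$. If $X_n\le N-k$, then either the chain has stayed in $[2,N-1]$, or it has visited $1$, or it has visited $N$ and later $N-k$. By \eqref{eq:back} and the strong Markov property, the last two events have probability at most $Ce^{-\kappa Lk}$. So \eqref{eq:sand} and \eqref{eq:clt} give $\liminf\|T_N^n\|\ge\Phi(-t)$.

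The formula for $n_\varepsilon(N)$ follows because $\|T_N^n\|$ is nonincreasing in $n$. The last claim is \eqref{eq:trap}.
\end{proof}

The leading term depends neither on the tolerance nor on $L$. The worst initial error is simply the constant one. Since $s(p)\ge s(\infty)$, the OSM with $p\ge p_0$ is at least as fast as the PSM to leading order.

It is tempting to decrease $p$ further. By Theorem~\ref{thm:speed}(b), the speed then exceeds one subdomain per iteration, which is more than \eqref{eq:S} can transport. The domain-of-dependence argument of Courant, Friedrichs and Lewy \cite{CFL} turns this into an instability.

\begin{theorem}[Exponential growth for the OSM]\label{thm:growth}
Let $\kappa>0$. If $0<J_p<\beta$, that is, if $s(p)>1$, then there is $R>1$, independent of $N$, such that
\begin{equation}\label{eq:growth}
\|T_N^n\|\ge R^n\qquad\text{whenever } 2n+3\le N .
\end{equation}
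For given angles, $L$ and $\delta$, this is the case for all sufficiently small $p$. Moreover, for each $p\le\kappa m/4$ there is $\delta_0=\delta_0(p,\theta_b,\theta_t)$ such that, for $\delta\ge\delta_0$ and $L>2\delta$, we have both \eqref{eq:growth} and $\rho_N\le\frac12$ for all $N$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:symbol}, $r'(0)=s(p)>1$. Fix a small $\gamma>0$ with $R:=r(\gamma)e^{-\gamma}>1$. Put $j_0=n+2$. Let $g_j=e^{\gamma(j-j_0)}g_\gamma$ for $|j-j_0|\le n$, and $g_j=0$ otherwise. Then $\|g\|=e^{\gamma n}\|g_\gamma\|$. The component $(T_N^ng)_{j_0}$ involves only subdomains with $|j-j_0|\le n$, and none of these is $\Omega_1$ or $\Omega_N$. Hence it equals $r(\gamma)^ng_\gamma$, which proves \eqref{eq:growth}. The other claims follow from Theorem~\ref{thm:speed}(b), Theorem~\ref{thm:speed}(c) and Theorem~\ref{thm:rho}(c).
\end{proof}

Table~\ref{tab} collects the results. The threshold $p_0$ is not explicit, and we do not determine the precise iteration count for $p<p_0$.

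However, no choice of $p$ gives a bounded count when $\kappa>0$. To see this, let $u$ be the solution on $(a_1,b_N)$ that equals $0$ at $a_1$ and $1$ at $b_N$. Comparison with $1-H/\min\varphi$ gives $1-e^{-\kappa x}/m\le u\le1$. Start \eqref{eq:S} from the transmission data $g$ of $u$, which are bounded uniformly in $N$. By induction, $e_j^n=u$ for $j\le N-1-n$. The error is therefore at least $\frac12$ on all subdomains with $C\le j\le N-1-n$, so the delay is visible in the $L^2$ norm too. The same holds for Krylov methods applied to the interface equation. Their errors have the form $q_n(T_N)g$, where $q_n$ is a polynomial of degree at most $n$ with $q_n(1)=1$.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
 & contraction factor & behavior in the maximum norm\\ \hline
$\kappa=0$, $p\in[p_0,\infty]$ & $\rho_N\ge1-C/N^2$ & at least of order $N^2$ iterations\\ \hline
$\kappa>0$, $p\in[p_0,\infty]$ & $\sup_N\rho_N<1$ & $N/s(p)+O(\sqrt N)$ iterations\\ \hline
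$\kappa>0$, $p\le\kappa m/4$, $\delta\ge\delta_0$ & $\rho_N\le1/2$ & growth exponential in $N$\\ \hline
\end{tabular}
\caption{Contraction factors and worst-case errors for oblique external conditions, for a fixed tolerance and $N\to\infty$.}
\label{tab}
\end{table}

\section{An example}\label{sec:ex}

We evaluate the bounds for the PSM with $L=1$ and $\delta=1/5$, which is close to the geometry tested in \cite{CM}. The numbers below come from the formulas above, not from simulations.

Let $\theta_b=\theta_t=\pi/4$. Then $\kappa=\pi/2$, $\beta=2$ and $\eta=\log2/(2\pi)\approx0.110$. The bound \eqref{eq:rho} gives $\rho_N<0.95$ for all $N$. As $0.95^{270}<10^{-6}$, the contraction factor suggests that $270$ iterations reach the tolerance $10^{-6}$ on a chain of any length. In fact, Theorem~\ref{thm:count} and \eqref{eq:sb} show that
\[
2.5\le\lim_{N\to\infty}\frac{n_\varepsilon(N)}{N}\le3.5\qquad\text{for every }\varepsilon\in(0,1).
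\]
On a long chain, halving the error thus takes asymptotically as many iterations as reducing it by a factor $10^6$.

\end{document}
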